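\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eX}{\mathbf{X}}
\newcommand{\eb}{\bm{\beta}}
\newcommand{\et}{\bm{\theta}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cR}{{\cal R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\title{\bf Critical dimension for the oracle property of the adaptive LASSO
smoothed expectile empirical likelihood estimator}
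\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many irrelevant explanatory variables the adaptive LASSO smoothed expectile empirical likelihood estimator of Ciuperca (2023) can tolerate. The model is linear, with responses missing at random, a fixed set of non-zero coefficients and $p=O(n^{3/4})$ variables. The design is bounded, well conditioned, independent of the errors and has comparable leverages. The smoothing radius and the penalty are small enough to cause no bias of their own. For errors with a moment of order $\alpha>2$, the critical growth exponent of $p$ is $\min\{(\alpha-2)/(\alpha-1),3/4\}$. Below it, the suitably tuned estimator has the oracle property for every such design. When $\alpha<5$ and the model has an intercept, we construct an error law for which the property fails at any given exponent strictly between the critical one and $3/4$. In particular, the usual fourth moment assumption gives the exponent $2/3$. When $\alpha>5$ we obtain an explicit bias of order $(p/n)^2$, which is a derivative of the Bartlett correction. The condition $p=o(n^{3/4})$ is then sufficient, and it cannot be weakened even for bounded errors.
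\end{abstract}

\section{Introduction}
Empirical likelihood (EL), developed for vector parameters by \cite{Owen}, reweights the observations until a set of estimating equations holds. For a linear model with asymmetric errors and missing responses, \cite{Ciuperca} builds these equations from a smoothed version of the expectile score of \cite{NP}, and adds the adaptive LASSO penalty of \cite{Zou}. The resulting maximum empirical likelihood (MEL) estimator is intended for models in which the number $p$ of variables is large, though smaller than the sample size $n$. Its oracle property is derived under a fourth moment assumption, by arguments in which $p$ does not grow.

We ask how fast $p$ may grow. The penalty sets the irrelevant coefficients to zero, but it does not remove their estimating equations. Even after a perfect selection, a few coefficients are thus estimated from $p$ constraints. We show that the superfluous constraints act on asymmetric errors in two ways. They trim the errors much larger than $\sqrt{n/p}$, and they create a bias of order $(p/n)^2$.

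To situate these results, we review what is known in growing dimension. Oracle properties for penalized EL were proved by \cite{TL} and \cite{LT}. With $p$ equations having $\alpha$ moments, \cite{CCC} require $p=o(n^{1/2-1/\alpha})$ for consistency and a stronger, cubic condition for asymptotic normality; see also \cite{DIN}. \cite{CTW} impose $p=o(n^{1/2-1/\alpha})$ when only the parameter is penalized. They reach much larger dimensions with a different estimator, which discards equations by penalizing the Lagrange multiplier. For the EL ratio at the true parameter, the Gaussian limits of \cite{HMV} and \cite{CPQ} were recently extended by \cite{SX} to $p=o((n/\log n)^{2/3})$, for sub-Gaussian estimating functions. That result does not concern an over-identified estimator. In fixed dimension, \cite{NS} found that the $1/n$ bias of the EL estimator does not grow with the number of equations. Our term of order $(p/n)^2$ is what remains after that cancellation.

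To our knowledge, the existing oracle properties for EL estimators that keep all their equations require $p=o(n^{1/2})$ or more, and come with no matching lower bound. We prove that in the expectile model the critical exponent is
\[
\min\Big\{\frac{\alpha-2}{\alpha-1},\ \frac34\Big\},
\]
where $\alpha>2$ is the order of the moment assumed for the errors. The positive result holds for every design satisfying the assumptions of Section \ref{s2}, and the negative results hold for every such design with an intercept. No independence between the explanatory variables is needed. The statements concern the global minimizer of the penalized criterion.

The model and the assumptions are given in Section \ref{s2}. Section \ref{s3} contains an expansion of the estimator, from which Section \ref{s4} deduces the critical dimension. All proofs are in Section \ref{s5}.

\section{Notations, model and assumptions}\label{s2}
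We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the usual vector norms. An index set used as a subscript selects components. The positive constants $c,C$ do not depend on $n$ and may change from line to line. We put $\kappa\equiv p/n$.

The model is
\[
Y_i=\eX_i^\top\eb^0+\eps_i,\qquad i=1,\dots,n,
\]
with $\eb^0\in\R^p$ and $p=p_n$. The indicator $\delta_i$ equals $1$ if $Y_i$ is observed and $0$ otherwise. Fix an expectile index $\tau\in(0,1)$, a kernel $K$ with distribution function $G$, and a radius $h=h_n>0$. The expectile score and its smoothed version are
\[
\psi(u)\equiv\big(\tau+(1-2\tau)\one_{u<0}\big)u,\qquad
\psi_h(u)\equiv\big(\tau+(1-2\tau)G(-u/h)\big)u .
\]
In its dual form, with $\log u=-\infty$ for $u\le0$, the smoothed expectile empirical log-likelihood ratio is
\[
\wh\cR_n(\eb)\equiv2\sup_{\bm\lambda\in\R^p}\sum_{i=1}^n
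\log\big(1+\delta_i\psi_h(Y_i-\eX_i^\top\eb)\bm\lambda^\top\eX_i\big)\in[0,\infty].
\]
Let $\wh\eb_n$ be any minimizer of $\wh\cR_n$ and let $\wh\omega_{n,j}\equiv|\wh\beta_{n,j}|^{-\gamma}$. The adaptive LASSO smoothed expectile MEL estimator $\wh\eb^*_n$ is any minimizer over $\R^p$ of
\[
\wh\cR_n(\eb)+n\eta_n\sum_{j=1}^p\wh\omega_{n,j}|\beta_j| .
\]
An infinite weight forces the corresponding coefficient to be zero. The supports of $\eb^0$ and $\wh\eb^*_n$ are denoted by $\cA$ and $\wh\cA^*_n$. We use the following assumptions.
\begin{description}
\item[(A1)] The law of $\eps$ does not depend on $n$ and has a density which is bounded near $0$. Moreover $\E[\eps^2]<\infty$ and $\E[\psi(\eps)]=0$.
\item[(A2)] For each $n$ the $(\eX_i,\eps_i,\delta_i)$ are i.i.d., $\eps$ is independent of $\eX$, and $\PP[\delta=1\mid\eX,Y]=\PP[\delta=1\mid\eX]$.
\item[(A3)] Almost surely $\|\eX\|_\infty\le C$ and $\|\eX\|^2\ge cp$. The eigenvalues of $\bm\Gamma\equiv\E[\delta\eX\eX^\top]$ lie in $[c,C]$, and $p\le Cn^{3/4}$.
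\item[(A4)] The non-empty set $\cA$ and the vector $\eb^0_\cA$ do not depend on $n$.
\item[(A5)] $K$ is a Lipschitz density on $\R$ which vanishes outside $[-1,1]$, and $nh^4\to0$.
\item[(A6)] $\gamma>0$ is fixed, $\eta_n>0$ and $n^{1/2}\eta_n\to0$.
\item[(A7)] For some $\nu_0>0$ and all large $n$, $\eta_n\ge n^{\nu_0}(\kappa+h^3)^{(\gamma+1)/2}$.
\end{description}
Assumption (A3) is a growing-dimension version of the design conditions of \cite{Ciuperca}. Its conditions on $\eX$ hold, for instance, for an intercept together with pairwise independent random signs, if the probability of response is bounded below. We impose $nh^4\to0$ because $\E[\psi_h(\eps)]$ is in general of order $h^2$. No lower bound on $h$ is needed.

Assumption (A7) is used only to prove that the zero coefficients are found. The choice $\gamma=4$, $\eta_n=n^{-3/5}$ satisfies (A6) and (A7) for all $p\le Cn^{3/4}$. If $p\le n^{\rho}$ with $\rho<2/3$, one may take $\gamma=3$ and $\eta_n=n^{-2/3-\nu_0}$ with $\nu_0$ small. This second choice also meets the tuning conditions of \cite{Ciuperca}.

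Let $a\equiv\E[\psi'(\eps)]$ and $\sigma^2\equiv\E[\psi^2(\eps)]$. We say that the \emph{oracle property} holds if
\begin{equation}\label{oracle}
\PP[\wh\cA^*_n=\cA]\to1\qquad\text{and}\qquad
n^{1/2}\bm\Gamma_\cA^{1/2}(\wh\eb^*_n-\eb^0)_\cA\overset{d}{\longrightarrow}
{\cal N}(\mathbf 0,\sigma^2a^{-2}\mathbf I).
\end{equation}
This is the limit law of the expectile estimator computed from the relevant variables alone. We say that the model \emph{has an intercept} if $X_j\equiv1$ for some $j\in\cA$.

\section{Smoothed expectile MEL estimator in growing dimension}\label{s3}
In this section we give an expansion which displays both effects of the superfluous equations. Fix $\nu\in(0,1/20]$ and define the trimming level
\[
T\equiv n^{-\nu}\sqrt{n/p}.
\]
Let $\mu_n$ and $\sigma_n^2$ be the mean and variance of $\psi_h(\eps)\one_{|\eps|\le T}$, and let $a_n\equiv\E[\psi_h'(\eps)\one_{|\eps|\le T}]$. Then $\mu_n\to0$, $\sigma_n\to\sigma$ and $a_n\to a$. Put
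\begin{equation}\label{xi}
\xi\equiv\frac{\psi_h(\eps)\one_{|\eps|\le T}-\mu_n}{\sigma_n},\qquad
\zeta\equiv\frac{\psi_h'(\eps)\one_{|\eps|\le T}}{a_n},\qquad
M_k\equiv\E[\xi^k],\qquad C_k\equiv\E[(\zeta-\xi^2)\xi^k].
\end{equation}
Let $P_{ij}\equiv\delta_i\delta_j\eX_i^\top(\sum_l\delta_l\eX_l\eX_l^\top)^{-1}\eX_j$ be the entries of the hat matrix of the complete cases, and define
\begin{equation}\label{Bi}
B_{n,i}\equiv C_3P_{ii}^2-M_3C_2\sum_jP_{ij}^3-M_4C_1\sum_jP_{ij}^2P_{jj}
+M_3^2C_1\sum_{j,k}P_{ij}P_{ik}P_{jk}^2 .
\end{equation}

\begin{theorem}\label{expansion}
Suppose that (A1)--(A6) hold and that, as $n\to\infty$, possibly along a subsequence,
\begin{equation}\label{tail}
n^{1/2}\kappa^2\E[|\eps|^5\one_{|\eps|\le T}]\le C,\qquad
n\PP[|\eps|>T]\le Cn^{-2\nu}p^{1/2},\qquad
n^{1/2}\E[|\eps|\one_{|\eps|>T}]\le C\log n .
\end{equation}
Then the following statements hold along the same sequence.\\
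(i) On the event $\{\wh\cA^*_n=\cA\}$,
\begin{equation}\label{main}
a_n\Big(\sum_{i=1}^n\delta_i\eX_{i,\cA}\eX_{i,\cA}^\top\Big)(\wh\eb^*_n-\eb^0)_\cA
=\sum_{i=1}^n\delta_i\eX_{i,\cA}\big(\psi(\eps_i)\one_{|\eps_i|\le T}+\sigma_nB_{n,i}\big)+o_\PP(n^{1/2}).
\end{equation}
With probability tending to $1$, $\max_i|B_{n,i}|\le C\kappa^2(1+\E[|\eps|^5\one_{|\eps|\le T}])$.\\
(ii) If (A7) also holds with $\nu_0\ge\nu$, then $\PP[\wh\cA^*_n=\cA]\to1$.
\end{theorem}

The trimmed scores in (\ref{main}) are not recentered. Condition (\ref{tail}) allows their mean to be larger than $n^{-1/2}$, so the same expansion will give both upper and lower bounds.

\begin{remark}
The proof identifies $B_{n,i}$ as a derivative. Half of the Bartlett term in the mean of the EL ratio \citep{DHR,Chen} is a function of the laws of the individual scores. Its derivative, when the $i$th score moves from $\xi_i$ in the centered direction $\zeta_i-\xi_i^2$, is $B_{n,i}$. The leading term $p$ of that mean does not depend on the laws, which explains why there is no bias of order $p/n$.
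\end{remark}

\section{Automatic selection of variables and critical dimension}\label{s4}
We begin with the dimensions for which the oracle property is valid.

\begin{theorem}\label{positive}
Suppose that (A1)--(A7) hold and that $\E|\eps|^\alpha<\infty$. The oracle property holds in each of the following cases:\\
(i) $2<\alpha\le5$ and $p\le Cn^{\rho}$ for some $\rho<(\alpha-2)/(\alpha-1)$;\\
(ii) $\alpha>5$ and $p=o(n^{3/4})$.
\end{theorem}

The next theorem shows that the exponent in (i) cannot be increased when $\alpha<5$. It does not use (A7).

\begin{theorem}\label{negative}
Let $2<\alpha<5$ and $n^\rho\le p=o(n^{3/4})$ for some $\rho>(\alpha-2)/(\alpha-1)$. There exist an error law satisfying (A1) and $\E|\eps|^\alpha<\infty$, and a subsequence of sample sizes, with the following property. Whenever (A2)--(A6) hold and $\liminf_n\|\E[\delta\eX_\cA]\|>0$, there is $c>0$ such that
\[
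\PP\Big[\wh\cA^*_n=\cA\ \text{ and }\ n^{1/2}\|\wh\eb^*_n-\eb^0\|\le c\log n\Big]\to0
\]
along the subsequence. The law and the subsequence depend only on $\tau$, $\alpha$ and $(p_n)$.
\end{theorem}

The condition on $\E[\delta\eX_\cA]$ is automatic if the model has an intercept. Missing responses can also produce it when the explanatory variables are centered. For $\alpha=4$, the moment assumed by \cite{Ciuperca}, Theorems \ref{positive} and \ref{negative} give the critical exponent $2/3$.

For lighter tails we can describe the boundary itself. Let $M_k^0$, $C_k^0$ and $B^0_{n,i}$ be defined by (\ref{xi}) and (\ref{Bi}) with $\xi=\psi(\eps)/\sigma$ and $\zeta=\psi'(\eps)/a$.

\begin{theorem}\label{bias}
Suppose that (A1)--(A7) hold and that $\E|\eps|^\alpha<\infty$ for some $\alpha>5$. Then $\PP[\wh\cA^*_n=\cA]\to1$ and
\[
n^{1/2}\bm\Gamma_\cA^{1/2}\big((\wh\eb^*_n-\eb^0)_\cA-\bm\Delta_n\big)\overset{d}{\longrightarrow}{\cal N}(\mathbf 0,\sigma^2a^{-2}\mathbf I),
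\]
where
\[
\bm\Delta_n\equiv\frac{\sigma}{a}\Big(\sum_i\delta_i\eX_{i,\cA}\eX_{i,\cA}^\top\Big)^{-1}\sum_i\delta_i\eX_{i,\cA}B^0_{n,i}=O_\PP(p^2/n^2).
\]
\end{theorem}

Put $J_1\equiv C_3^0-M_4^0C_1^0$ and $J_2\equiv M_3^0(C_2^0-M_3^0C_1^0)$. These numbers depend only on $\tau$ and the error law.

\begin{corollary}\label{iff}
Under the assumptions of Theorem \ref{bias}, suppose that the model has an intercept and that $J_1(J_1-J_2)>0$. Then the oracle property holds if and only if $p=o(n^{3/4})$. The necessity does not require (A7). For every $\tau$ there is a bounded error satisfying (A1) and $J_1(J_1-J_2)>0$.
\end{corollary}

For example, take $\tau=1/2$ and a centered standard exponential error. Then $(M_3^0,M_4^0,M_5^0)=(2,9,44)$ and $(C_1^0,C_2^0,C_3^0)=(-2,-8,-42)$. Hence $J_1=-24$ and $J_2=-8$, and the corollary applies.

\begin{remark}
(i) The lower bounds concern this estimator and are not minimax bounds. In Theorem \ref{bias} the selection is consistent, so refitting with the selected variables and their equations alone removes $\bm\Delta_n$. This gives a theoretical reason for the refitting step which \cite{Ciuperca} recommends from simulations.\\
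(ii) For $\alpha\le5$ we determine the critical exponent, but we do not settle all sequences $p_n$ having exactly that exponent. We make no claim when $p/n^{3/4}$ is unbounded or when $|\cA|$ grows.
\end{remark}

\section{Proofs}\label{s5}
Subsection \ref{p3} proves Theorem \ref{expansion}, and Subsection \ref{p4} deduces the other results from it.

\subsection{Proofs of results in Section \ref{s3}}\label{p3}
We first construct an approximate Lagrange multiplier for the trimmed scores and compute the corresponding EL value up to an error $\sqrt p$ (Lemma \ref{poly}). This uses leave-one-out and Hoeffding decompositions, as do \cite{SX} for their third-order expansion. We allow complex scores, so that Cauchy's formula gives the derivative of the value up to an error $T\sqrt p=n^{1/2-\nu}$ (Lemma \ref{cert}). We then pass to the exact multiplier of the untrimmed scores (Lemmas \ref{geom} and \ref{stab}). That step uses an adjoint correction, a device familiar in numerical analysis \citep{PG}.

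We shall use the matrix Chernoff inequalities \citep[Theorem 1.1]{Tropp}. In particular, let $W_j$ be independent positive semidefinite matrices of size at most $n$, with $\|W_j\|\le L$ and $\|\sum_j\E W_j\|\le m$. Then
\begin{equation}\label{chernoff}
\PP\Big[\big\|\textstyle\sum_jW_j\big\|>u\Big]\le n2^{-u/L}\qquad\text{for }u\ge6m .
\end{equation}
By the same theorem and (A3), the eigenvalues of $n^{-1}\sum_i\delta_i\eX_i\eX_i^\top$ lie in some interval $[c,C]$ with probability tending to $1$. We condition on values of $(\eX_i,\delta_i)_i$ with this property. All bounds below are uniform over these values. By (A2) the errors remain i.i.d.\ with the same law.

Number the complete cases $1,\dots,N$. Let $V\subset\R^N$ be the column space of their design matrix, so that $P$ is the orthogonal projection on $V$. By (A3),
\begin{equation}\label{lev}
c\kappa\le P_{ii}=\sum_jP_{ij}^2\le C\kappa,\qquad |P_{ij}|\le C\kappa,\qquad
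\|v\|_\infty\le C\sqrt\kappa\|v\|\quad(v\in V).
\end{equation}
Vectors of length $N$ are written in light type, and their products and functions are taken componentwise. We put $\ip uv=\sum_iu_iv_i$, also for complex vectors.

Let $\xi_i,\zeta_i$ be given by (\ref{xi}) with $\eps=\eps_i$, and let $m_k\equiv\E|\xi|^k$. Since $|\xi|\le CT$, we have $m_{k+1}\le CTm_k$. Since $m_2=1$, the quantity $m_k^{1/(k-2)}$ is nondecreasing in $k>2$. With (\ref{tail}) this gives
\begin{equation}\label{mom}
1\le m_3^2\le m_4,\qquad m_4^{3/2}\le m_5,\qquad m_4^2\le m_6,\qquad
n\kappa^3m_6\le Cn\kappa^{5/2}m_5\le C\sqrt p .
\end{equation}
We have $|C_k|\le Cm_{k+2}$ and $2|P_{ij}P_{ik}|\le P_{ij}^2+P_{ik}^2$. Hence $|B_{n,i}|\le C\kappa^2m_5\le Cn^{-1/2}$, which proves the last assertion of Theorem \ref{expansion}(i). For large $n$ we also have
\begin{equation}\label{Tfacts}
T\sqrt\kappa=n^{-\nu},\qquad T\ge\max(n^\nu,\sqrt\kappa\,p^{1/4}),\qquad |\mu_n|\le Cn^{-1/2}\log n .
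\end{equation}
The last bound uses (\ref{tail}), (A5) and $|\psi_h(u)-\psi(u)|\le h\one_{|u|\le h}$.

Two notations absorb subpolynomial factors. We write $Z\prec W$, or $Z=O_\prec(W)$, if $\PP[|Z|>n^{\epsilon}W]\to0$ for every $\epsilon>0$. We write $Z=O_L(u)$ if $(\E|Z|^k)^{1/k}\le C_{k,\epsilon}n^{\epsilon}u$ for all $k\ge1$ and $\epsilon>0$, uniformly in any indices. The second notation implies the first, and it is stable under products and under maxima of polynomially many terms. If $Z=O_L(u)$, $W\ge0$ and $\E W^2\le n^C$, then splitting at $|Z|=n^\epsilon u$ gives $\E[|Z|W]\prec u(\E W+n^{-10})$. We use this without further mention.

Let $\ell$ be the Taylor polynomial of $\log(1+\cdot)$ of degree $\lceil10/\nu\rceil$.

\begin{lemma}\label{poly}
In this lemma only, $P$ is any complex symmetric matrix of rank $p$ with $P^2=P$, $\|P\|\le C$, $|P_{ij}|\le C\kappa$ and $\sum_j|P_{ij}|^2\le C\kappa$. The $\xi_i$ are any independent complex variables with $\E\xi_i=0$, $\E\xi_i^2=1$, $|\xi_i|\le CT$ and $\E|\xi_i|^k\le Cm_k$ for $2\le k\le6$. Put $M_{ki}=\E\xi_i^k$, $e=\xi^2-1$, $s=P\xi$, $\bar s_i=s_i-P_{ii}\xi_i$ and
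\[
H_i=\sum_{j\ne k}P_{ij}P_{ik}\xi_j\xi_k,\qquad q_i=-e_i\bar s_i+M_{3i}H_i,\qquad b=Pq,\qquad v=s+b .
\]
Then\\
(i) $\|v\|_\infty=O_L(\sqrt\kappa)$;\\
(ii) $\E\|P[\xi\ell'(\xi v)]\|^2\prec\sqrt p$;\\
(iii) $\sum_i\ell(\xi_iv_i)=p/2+{\cal B}+O_L(\sqrt p)$, where
${\cal B}=\frac14\sum_iM_{4i}P_{ii}^2-\frac16\sum_{i,j}M_{3i}M_{3j}P_{ij}^3$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{poly}.}
\underline{Step I: concentration.} Let $\Xi=\diag(\xi)$. Inequality (\ref{chernoff}), applied to $P\Xi(P\Xi)^*$ and to $\sum_i|\xi_i|^2$, gives
\begin{equation}\label{PXi}
\|P\Xi\|=\|\Xi P\|=O_L(1),\qquad \|\xi\|=O_L(\sqrt n).
\end{equation}
For a function $Z$ of $\xi$, let $Z^{(j)}$ be its value when $\xi_j$ is replaced by $0$. For $k\ge2$,
\begin{equation}\label{ES}
\E|Z-\E Z|^k\le C(k)\,\E\Big(\sum_j|Z-Z^{(j)}|^2\Big)^{k/2}.
\end{equation}
Indeed, the $j$th Doob martingale difference of $Z$ equals that of $Z-Z^{(j)}$. The square function inequality of \cite{Burk} bounds the left side by the square function of these differences. The inequality $\E(\sum_j|\E[W_j|{\cal F}_j]|^2)^{k/2}\le C(k)\E(\sum_j|W_j|^2)^{k/2}$ of \cite{Stein}, valid for any filtration, then removes the conditional expectations.

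For a vector $z$, let $\nabla z$ be the matrix with columns $z-z^{(j)}$. Then $\nabla s=P\Xi=P\cdot P\Xi$ has rows of norm $O_L(\sqrt\kappa)$. By (\ref{ES}), $s_i$ and $s_i^{(j)}$ are $O_L(\sqrt\kappa)$. Hence $H_i=s_i^2-\sum_jP_{ij}^2\xi_j^2=O_L(\kappa)$. A direct calculation gives
\begin{equation}\label{Dq}
(\nabla q)_{kj}=(2M_{3k}s_k-e_k)P_{kj}\xi_j-2M_{3k}P_{kj}^2\xi_j^2+\one_{k=j}\,\xi_j(P_{jj}e_j-\xi_j\bar s_j).
\end{equation}
After multiplication on the left by $P$, each of the three matrices in (\ref{Dq}) has norm $O_L(1)$. For the first and third this follows from (\ref{PXi}), $m_3\le CT$ and $T\sqrt\kappa\le1$. For the second, the matrix $(P_{kj}^2\xi_j^2)$ has absolute row sums $O_L(\kappa)$ and absolute column sums at most $C\kappa T^2$, hence norm $O_L(\kappa T)$.

Thus $\|\nabla v\|=O_L(1)$, and the rows of $\nabla v=P\nabla v$ have norm $O_L(\sqrt\kappa)$. Since $\E v=0$, (\ref{ES}) proves (i). It follows that $b_i$ and $v_i^{(j)}$ are $O_L(\sqrt\kappa)$ as well.

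Next let $D=\nabla(\xi v)=\Xi P\nabla v+\diag(\xi_jv_j^{(j)})$. The first summand has rank at most $p$, so $\|D\|=O_L(1)$ and $\|D\|_F=O_L(\sqrt p)$. The vector of column sums of $D$ is $s^\top\nabla v+(\xi_jv_j^{(j)})_j$, of norm $O_L(\sqrt p)$. Also $\|\ell'(\xi v)-1\|=O_L(\sqrt p)$. For $Z=\sum_i\ell(\xi_iv_i)$, Taylor's formula gives
\[
Z-Z^{(j)}=\sum_i\ell'(\xi_iv_i)D_{ij}+O_L(1)\sum_i|D_{ij}|^2 .
\]
Since $\sum_j(\sum_i|D_{ij}|^2)^2\le\|D\|^2\|D\|_F^2$, (\ref{ES}) yields $Z-\E Z=O_L(\sqrt p)$.

\underline{Step II: moment bounds.} We can write
\[
b_i=-\sum_{j\ne k}P_{ij}P_{jk}e_j\xi_k+\sum_{j\ne k}A_{jk}\xi_j\xi_k,\qquad A=P\,\diag\big((P_{il}M_{3l})_l\big)P .
\]
Here $\|A\|_F^2\le C\kappa^2m_3^2$, and terms with different pairs $\{j,k\}$ are orthogonal. Hence $\E|b_i|^2\le C\kappa^2m_4$. With $\bar b_i=b_i^{(i)}$, relation (\ref{Dq}) gives
\begin{equation}\label{bloo}
b_i-\bar b_i=Z_i\xi_i-P_{ii}\bar s_i\xi_i^2,\qquad
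Z_i=-\sum_{k\ne i}P_{ik}^2e_k+2\sum_kM_{3k}P_{ik}^2s_k^{(i)} .
\end{equation}
The variables $\bar b_i,\bar s_i,Z_i$ are independent of $\xi_i$. Moreover $Z_i=O_L(\kappa)$ and $\E|Z_i|^2\le C\kappa^3m_4$. In particular $b_i-\bar b_i=O_L(\kappa)|\xi_i|$. By independence and (\ref{mom}),
\begin{equation}\label{bmom}
\E|\bar b_i|^2\prec\kappa^2m_4,\qquad
\E[|\xi_i|^k|b_i|^l]\prec\kappa^lm_{k+l}\quad\text{for }(k,l)\in\{(4,1),(3,2),(4,2)\}.
\end{equation}

Let $\E_i$ denote integration over $\xi_i$. Suppose that $\E_iz_i=0$ for all $i$, and that each $z_i$ is a sum of functions of at most three of the $\xi_j$. Then
\begin{equation}\label{div}
\E\|Pz\|^2\le C\kappa\,\E\|z\|^2 .
\end{equation}
Indeed, the Hoeffding component of the vector $z$ indexed by a set $S$ has all its non-zero coordinates in $S$, and $|S|\le3$. The columns of $P$ have norm at most $C\sqrt\kappa$, and different components are orthogonal.

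Consider the two remainders $z'=e(b-\bar b)$ and $z''=-es+\xi^3s^2-q$. Both have coordinates $O_L(\kappa)(m_3+|\xi_i|^3)$. Using $\sum_{k\ne i}P_{ik}^2=P_{ii}-P_{ii}^2$, we find
\begin{align*}
\E_iz_i'&=M_{3i}Z_i-(M_{4i}-1)P_{ii}\bar s_i,\\
\E_iz_i''&=M_{3i}\sum_{k\ne i}P_{ik}^2e_k+2M_{4i}P_{ii}\bar s_i+(M_{5i}-M_{3i})P_{ii}^2 .
\end{align*}
Both have $L^2$ norm at most $C\kappa^{3/2}m_4$. Let $z\in\{z',z''\}$. Applying (\ref{div}) to $(z_i-\E_iz_i)_i$ gives $\E\|Pz\|^2\prec n\kappa^3m_6$. Also $|\E[\bar b_iz_i]|=|\E[\bar b_i\E_iz_i]|\prec\kappa^{5/2}m_4^{3/2}$, and (\ref{bloo}) gives $\E|(b_i-\bar b_i)z_i|\prec\kappa^{5/2}(m_4^{3/2}+m_5)$. By (\ref{mom}),
\begin{equation}\label{negl}
\E\|Pz\|^2+|\E\ip bz|+|\E\ip{\bar b}z|\prec\sqrt p,\qquad z\in\{z',z''\}.
\end{equation}

\underline{Step III: proof of (ii).} We have $P[\xi-\xi^2v]=-P[q+es+eb]$. Expanding $\ell'$ therefore gives
\[
P[\xi\ell'(\xi v)]=P[z''-z'-e\bar b]+P\Xi u,\qquad
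u_i=O_L(\sqrt\kappa)|\xi_i|^2|b_i|+O_L(\kappa^{3/2})|\xi_i|^3 .
\]
By (\ref{div}) and (\ref{bmom}), $\E\|P[e\bar b]\|^2\prec n\kappa^3m_4^2$. By (\ref{PXi}) and (\ref{bmom}), $\E\|P\Xi u\|^2\prec n\kappa^3m_6$. Together with (\ref{negl}) and (\ref{mom}), this proves (ii).

\underline{Step IV: the mean in (iii).} Componentwise,
\[
\ell(\xi v)=\ell(\xi s)+b(\xi-\xi^2s+\xi^3s^2)-\tfrac12\xi^2b^2
+O_L(\kappa^{3/2})|\xi|^4|b|+O_L(\sqrt\kappa)|\xi|^3|b|^2 .
\]
We have $\ip b{\xi-s}=0$ and $\ip bq=\ip bb$. Summed over $i$, the second and third terms thus give
\[
\tfrac12\ip bb+\ip b{z''}-\tfrac12\ip{b+\bar b}{z'}-\tfrac12\sum_ie_i\bar b_i^2 .
\]
The last sum is centered. By (\ref{bmom}) and (\ref{negl}),
\begin{equation}\label{EZ}
\E\sum_i\ell(\xi_iv_i)=\E\sum_i\ell(\xi_is_i)+\tfrac12\E\ip bb+O_\prec(\sqrt p).
\end{equation}
Write $\xi_is_i=\xi_i\bar s_i+P_{ii}\xi_i^2$. Up to errors $O_\prec(\kappa^{5/2}m_5)$, its first four moments are
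\[
P_{ii},\qquad P_{ii}+(M_{4i}-1)P_{ii}^2,\qquad M_{3i}\sum_jM_{3j}P_{ij}^3+3M_{4i}P_{ii}^2,\qquad 3M_{4i}P_{ii}^2,
\]
and its higher moments are zero. With $\Theta=\sum_{i,j}M_{3i}M_{3j}P_{ij}^3$ we obtain
\[
\E\sum_i\ell(\xi_is_i)=\frac p2+\frac14\sum_i(2-M_{4i})P_{ii}^2+\frac\Theta3+O_\prec(\sqrt p).
\]
Finally $\E\ip bb=\sum_{i,j}P_{ij}\E[q_iq_j]$, and
\begin{gather*}
\E[e_i^2\bar s_i^2]=(M_{4i}-1)(P_{ii}-P_{ii}^2),\qquad
\E[e_i\bar s_ie_j\bar s_j]=M_{3i}M_{3j}P_{ij}^2\quad(i\ne j),\\
\E[e_i\bar s_iH_j]=2M_{3i}(1-P_{ii})P_{ij}^2,\qquad
\E[H_iH_j]=2P_{ij}^2-2\sum_kP_{ik}^2P_{jk}^2 .
\end{gather*}
Hence $\E\ip bb=\sum_i(M_{4i}-1)P_{ii}^2+(1-4+2)\Theta+O(n\kappa^3m_4)$. Substitution in (\ref{EZ}), together with Step I, proves (iii).\fin

We return to the real $P$ and $\xi$. To a pair $(v,z)$ of vectors with $1+vz>0$ we associate
\[
w=1/(1+vz),\qquad f=wz,\qquad y=wv .
\]
Thus $f$ and $y$ are the gradients of $\sum_i\log(1+v_iz_i)$ with respect to $v$ and $z$. Let $\wt v\in V$ be the vector of Lemma \ref{poly}. Let $\wt w,\wt f,\wt y$ be associated to $(\wt v,\xi)$, and put $\wt\cL=\sum_i\log(1+\wt v_i\xi_i)$ and $B_n=(B_{n,i})_{i\le N}$.

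\begin{lemma}\label{cert}
We have $\|\wt v\|_\infty\prec\sqrt\kappa$, $\|P\wt f\|\prec p^{1/4}$ and $\wt\cL\prec p$. For each column $x=(X_{ij})_{i\le N}$ with $j\in\cA$, there is a random $t\in V$ such that
\begin{gather}
\|t-x\|_\infty\prec n^{-\nu},\qquad \|P[x\zeta\wt w^2-t\wt f^2]\|\prec Tp^{1/4},\label{adj}\\
\ip{x\zeta}{\wt y}+\ip t{\wt f}=\ip x{\xi+B_n}+O_\prec(T\sqrt p).\label{score0}
\end{gather}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{cert}.}
With probability tending to $1$, $\|\xi\wt v\|_\infty\le n^{-\nu/2}$. On this range $\ell$ and its first two derivatives differ from those of $\log(1+\cdot)$ by $O(n^{-4})$, which is negligible below. The first three claims now follow from Lemma \ref{poly} and $|{\cal B}|\le Cn\kappa^2m_4\le Cp$.

For complex $\phi$ put $\xi^\phi=\xi+\phi x(\zeta-\xi^2)$. These variables are centered. If $|\phi|\le c_0/T$, then $|\xi_i^\phi-\xi_i|\le Cc_0(1+|\xi_i|)$. We choose $c_0$ so small that $|\E(\xi_i^\phi)^2-1|\le1/2$. Let $\Sigma$ be the diagonal matrix of the principal square roots of $\E(\xi_i^\phi)^2$. Let the columns of $U$ form an orthonormal basis of $V$, and put
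\[
Q^\phi=U(U^\top\Sigma^2U)^{-1}U^\top .
\]
Since $\|U^\top\Sigma^2U-\mathbf I\|\le1/2$, Lemma \ref{poly} applies to the matrix $\Sigma Q^\phi\Sigma$ and the variables $\Sigma^{-1}\xi^\phi$, uniformly in $\phi$. Write the resulting vector as $\Sigma v^\phi$. Then $v^\phi$ lies in the complexification of $V$, it is real for real $\phi$, and $v^0=\wt v$. The lemma gives
\[
v_i^\phi=O_L(\sqrt\kappa),\qquad
\E\|P[\xi^\phi\ell'(\xi^\phi v^\phi)]\|^2\prec\sqrt p,\qquad
\sum_i\ell(\xi_i^\phi v_i^\phi)-\frac p2-{\cal B}(\phi)=O_L(\sqrt p),
\]
where
\[
{\cal B}(\phi)=\frac14\sum_i\E(\xi_i^\phi)^4\,(Q_{ii}^\phi)^2
-\frac16\sum_{i,j}\E(\xi_i^\phi)^3\,\E(\xi_j^\phi)^3\,(Q_{ij}^\phi)^3 .
\]
The functions $v^\phi$, $P[\xi^\phi\ell'(\xi^\phi v^\phi)]$ and $\sum_i\ell(\xi_i^\phi v_i^\phi)-{\cal B}(\phi)$ are holomorphic. By Cauchy's formula and Minkowski's inequality, the three estimates carry over to the derivatives at $0$, with the $L^k$ norms multiplied by $T/c_0$.

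Let $\dot v$ be the derivative of $v^\phi$ at $0$ and put $t=x+\dot v$. The first estimate gives $\|t-x\|_\infty\prec T\sqrt\kappa$. Up to the negligible Taylor error, the derivative of $\xi^\phi\ell'(\xi^\phi v^\phi)$ is
\[
x(\zeta-\xi^2)\wt w^2-\dot v\wt f^2=x\zeta\wt w^2-t\wt f^2 .
\]
This proves (\ref{adj}). Since $\wt f+\xi^2\wt y=\xi$, the derivative of $\sum_i\ell(\xi_i^\phi v_i^\phi)$ is likewise
\[
\ip{x(\zeta-\xi^2)}{\wt y}+\ip{\dot v}{\wt f}=\ip{x\zeta}{\wt y}+\ip t{\wt f}-\ip x\xi .
\]
The derivatives of $\E(\xi_i^\phi)^k$ and $Q^\phi$ at $0$ are $kx_iC_{k-1}$ and $-2C_1P\diag(x)P$. Comparing with (\ref{Bi}) gives ${\cal B}'(0)=\ip x{B_n}$, and (\ref{score0}) follows.\fin

Let ${\cal O}=\{i\le N:|\eps_i|>T\}$ be the set of large errors and ${\cal I}$ its complement. Let $\Pi$ be the orthogonal projection on $\{v\in V:v_{\cal O}=0\}$. By (A1) we can fix $0<u_1<u_2$ such that $\eps$ falls in each of $[u_1,u_2]$ and $[-u_2,-u_1]$ with positive probability. Put $S_\pm=\{i\le N:\pm\eps_i\in[u_1,u_2]\}$.

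\begin{lemma}\label{geom}
(i) We have $|{\cal O}|\prec n^{-2\nu}\sqrt p$. Uniformly over $v\in V$,
\[
\|\Pi v\|_\infty\prec\|v\|_\infty,\qquad\|v-\Pi v\|\prec Tp^{1/4}\|v\|_\infty .
\]
(ii) With probability tending to $1$, $\sum_{i\in S_+}(v_i)_-^2+\sum_{i\in S_-}(v_i)_+^2\ge c\|v\|^2$ for all $v\in V$.\\
(iii) With probability tending to $1$, for all $u>0$,
\[
\#\{i:|\eps_i|\le u\}+\sum_i\sup_{|u'|\le u}|\psi_h'(\eps_i-u')-\psi_h'(\eps_i)|\le Cnu\log n .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{geom}.}
(i) By (\ref{tail}), $\pi_0\equiv\PP[|\eps|>T]\le Cn^{-1-2\nu}\sqrt p$. Markov's inequality gives the bound on $|{\cal O}|$. For each $i$,
\[
\E\sum_{j\in{\cal O}}|P_{ij}|\le C\pi_0\sqrt{n\kappa}\le Cn^{-2\nu}\kappa .
\]
By (\ref{chernoff}), with probability tending to $1$, all these sums are at most $C\kappa\log n$. For the same reason, the entries with $|P_{ij}|\le n^{-\nu}\kappa$ contribute at most $Cn^{-\nu}\kappa\log n$ to each of them.

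Since $\sum_{i,j}P_{ij}^2=p$, the expected number of pairs $i\ne j$ in ${\cal O}$ with $|P_{ij}|>n^{-\nu}\kappa$ is at most $\pi_0^2pn^{2\nu}\kappa^{-2}\le Cn^{-2\nu}$. Thus, with probability tending to $1$, the off-diagonal absolute row sums of $P_{\cal OO}$ are $o(\kappa)$. By (\ref{lev}), its inverse then has norm at most $C/\kappa$, both on $\ell_2$ and on $\ell_\infty$. The claims follow from
\[
v-\Pi v=P_{\cdot\,{\cal O}}P_{\cal OO}^{-1}v_{\cal O},\qquad
\|v-\Pi v\|^2=v_{\cal O}^\top P_{\cal OO}^{-1}v_{\cal O}.
\]

(ii) We use a chaining argument of the type in \cite{RV}. Let $S$ be $S_+$ or $S_-$. It suffices to show that $\sum_i(\one_{i\in S}-\PP[i\in S])(v_i)_+^2$ tends to zero in probability, uniformly on the unit ball of $V$. By Hoeffding's inequality, this process has sub-Gaussian increments for the distance $\|v_+^2-(v')_+^2\|\le2\|v-v'\|_\infty$.

Let ${\cal N}(u)$ be the covering number of the ball for $\|\cdot\|_\infty$, and let $g$ be a standard Gaussian vector in $V$. The dual Sudakov inequality \citep[Section 3.3]{LTal} gives
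\[
\log{\cal N}(u)\le Cu^{-2}(\E\|g\|_\infty)^2\le Cu^{-2}\kappa\log n .
\]
A volume comparison gives $\log{\cal N}(u)\le p\log(3/u)$, which we use for $u\le1/n$. Dudley's entropy bound for the expected supremum is then
\[
C\int_0^1\sqrt{\log{\cal N}(u)}\,du\le C\sqrt\kappa(\log n)^{3/2}\to0 .
\]

(iii) By (A1), $\PP[|\eps|\le u]\le Cu$ for all $u>0$. An empirical distribution function exceeds $L$ times the true one somewhere with probability at most $1/L$ \citep{Daniels}. Taking $L=\log n$ bounds the first term. By (A5), the $i$th summand of the second term is at most $C\min(1,u/h)\one_{|\eps_i|\le h+u}$, so its bound follows from the first.\fin

For $\et\in\R^p$ define
\[
z_i(\et)=\psi_h(\eps_i-\eX_i^\top\et)/\sigma_n,\qquad
\bar z=z(\et)\one_{\cal I},\qquad d=\bar z-\xi .
\]
With $\cL(z)=\sup_{v\in V}\sum_i\log(1+v_iz_i)$, we have $\wh\cR_n(\eb^0+\et)=2\cL(z(\et))$. Moreover,
\begin{equation}\label{d}
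\sigma_nd_i=\mu_n+\one_{i\in{\cal I}}\big(\psi_h(\eps_i-\eX_i^\top\et)-\psi_h(\eps_i)\big),\qquad
\|d\|_\infty\le C(|\mu_n|+\|\et\|_1).
\end{equation}

\begin{lemma}\label{stab}
Let $\et$ be random with $\|\et\|_1\prec p^{1/4}n^{-1/2}$. With probability tending to $1$, $\cL$ is finite and differentiable near $z(\et)$. Its gradient $y$ at $z(\et)$ satisfies $\|y\|_1\prec n\sqrt\kappa$. For $x$ as in Lemma \ref{cert},
\begin{equation}\label{score}
\frac1{a_n}\sum_ix_i\psi_h'(\eps_i-\eX_i^\top\et)y_i=\ip x{\bar z+B_n}+O_\prec\big(n^{-\nu}(\sqrt n+n\|\et\|_1)\big).
\end{equation}
Furthermore, $\cL(z(\mathbf 0))\le\wt\cL+O_\prec(\sqrt p)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{stab}.}
Write $z=z(\et)$. We have $\pm z_i\ge c$ on $S_\pm$. By Lemma \ref{geom}(ii), the set $\{v\in V:1+vz>0\}$ is bounded and the Hessian in $v$ is negative definite on it. The maximizer $v$ therefore exists and is unique. Let $w,f,y$ be associated to $(v,z)$, so that $Pf=0$. By the implicit function theorem, $\cL$ is differentiable near $z$, with gradient $y$ at $z$.

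\underline{Step I: a comparison vector.} Put $v'=\Pi\wt v$ and $g=v'-\wt v$, and let $w',f',y'$ be associated to $(v',\bar z)$. By Lemma \ref{geom}(i) and (\ref{d}), $\|v'\|_\infty\prec\sqrt\kappa$ and $\|g\|+\|d\|\prec p^{1/4}$. The coordinates of $w'$ and $\wt w$ are uniformly $1+O_\prec(n^{-\nu})$. We have the exact identities
\begin{equation}\label{ids}
w'-\wt w=-w'\wt w(g\bar z+\wt vd),\qquad
f'-\wt f=w'\wt wd-f'\wt fg,\qquad
y'-\wt y=w'\wt wg-y'\wt yd .
\end{equation}
The $i$th coordinates of $\bar z$, $f'$ and $\wt f$ are bounded by $C(1+|\xi_i|)$. By (\ref{PXi}), the product of $P$ with any of the corresponding diagonal matrices has norm $O_\prec(1)$. Hence
\begin{equation}\label{diffs}
\|w'-\wt w\|\prec p^{1/4},\qquad\|f'-\wt f\|\prec Tp^{1/4},\qquad\|Pf'\|\prec p^{1/4}.
\end{equation}

\underline{Step II: distance to the maximizer.} Put $r=v-v'$ and $u=f'r$. On ${\cal I}$ we have $w=w'/(1+u)$, with $u>-1$. On ${\cal O}$ we have $v'=f'=0$ and $fr=1-w$. The equation $\ip fr=0$ thus reads
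\[
{\cal E}\equiv\sum_{i\in{\cal I}}\frac{u_i^2}{1+u_i}+\sum_{i\in{\cal O}}w_i=\ip{f'}r+|{\cal O}| .
\]
Since $u^2/(1+u)\ge u_-^2$, Lemma \ref{geom}(ii) gives ${\cal E}\ge c\|r\|^2$. The right side is at most $\|Pf'\|\|r\|+|{\cal O}|$. Using also (\ref{lev}) and (\ref{Tfacts}), we obtain
\begin{equation}\label{energy}
{\cal E}+\|r\|^2\prec\sqrt p,\qquad\|r\|_\infty\prec T .
\end{equation}
On ${\cal I}$,
\begin{equation}\label{lin}
f=f'-f'^2r+f'\frac{u^2}{1+u},\qquad y=y'+w'^2r-w'^2r\frac u{1+u}.
\end{equation}
The last term of each identity has $\ell_1$ norm $O_\prec(T\sqrt p)$. For the first this follows from $|f'|\le CT$. For the second, treating $u\ge-1/2$ and $u<-1/2$ separately gives
\[
\frac{|r||u|}{1+u}\le r^2+(1+2\|r\|_\infty)\frac{u^2}{1+u}.
\]
Also $\|y_{\cal O}\|_1\le\|r\|_\infty{\cal E}\prec T\sqrt p$. Together these bounds give $\|y\|_1\prec n\sqrt\kappa$.

\underline{Step III: proof of (\ref{score}).} Let $t'=\Pi t$, so that $\|t'\|_\infty\prec1$ and $\|t'-t\|\prec Tp^{1/4}$. Put $\wh\zeta_i=\psi_h'(\eps_i-\eX_i^\top\et)\one_{i\in{\cal I}}/a_n$. Add $\ip{t'}f=0$ to the left side of (\ref{score}). Since $t'$ vanishes on ${\cal O}$, (\ref{lin}) shows that this side equals
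\begin{equation}\label{three}
\ip{x\wh\zeta}{y'}+\ip{t'}{f'}+\ip{x\wh\zeta w'^2-t'f'^2}r+O_\prec(T\sqrt p).
\end{equation}
By Lemma \ref{geom}(iii), $\|\wh\zeta-\zeta\|^2\le C\|\wh\zeta-\zeta\|_1\prec n\|\et\|_1$. Replacing $\wh\zeta$ by $\zeta$ in (\ref{three}) therefore costs
\[
O_\prec\big(\sqrt\kappa\,n\|\et\|_1+p^{1/4}\sqrt{n\|\et\|_1}\big)
=O_\prec\big(n^{1-\nu}\|\et\|_1+T\sqrt p\big).
\]
Here we used the arithmetic-geometric mean inequality and $n^\nu\le T$. Replacing $\ip{t'}{f'}$ by $\ip t{f'}$ costs at most $\|t'-t\|\|Pf'\|\prec T\sqrt p$.

Next, (\ref{adj}), (\ref{diffs}) and the operator bounds of Step I give
\begin{equation}\label{adj2}
\|P[x\zeta w'^2-t'f'^2]\|+\|P[x\zeta w'\wt w-tf'\wt f]\|\prec Tp^{1/4}.
\end{equation}
Indeed, $\|P[(t'-t)f'^2]\|\le\|P\diag(f')\|^2\|t'-t\|$, and the other differences from (\ref{adj}) are $O_\prec(\|w'-\wt w\|+\|f'-\wt f\|)$. As $r\in V$, the third term of (\ref{three}), with $\zeta$ in place of $\wh\zeta$, is $O_\prec(T\sqrt p)$. Finally, by (\ref{ids}),
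\[
\ip{x\zeta}{y'-\wt y}+\ip t{f'-\wt f}
=\ip{x\zeta w'\wt w-tf'\wt f}g+\ip{tw'\wt w-x\zeta y'\wt y}d .
\]
The first term on the right is $O_\prec(T\sqrt p)$ by (\ref{adj2}). The second is $\ip xd+O_\prec(n^{-\nu}\|d\|_1)$. Adding (\ref{score0}), and using (\ref{d}) and $T\sqrt p=n^{1/2-\nu}$, we obtain (\ref{score}).

\underline{Step IV: the value at $\et=\mathbf 0$.} Two applications of $\log(1+u)\le u$ give
\[
\cL(z)\le\wt\cL+\ip{\wt f}g+\ip{\wt wv'}d+\ip{f'}r+|{\cal O}|\log(1+\|r\|_\infty\|z\|_\infty).
\]
Here $\|d\|_1\prec\sqrt n$, and $\|z\|_\infty\le n$ with probability tending to $1$. Each of the last four terms is therefore $O_\prec(\sqrt p)$.\fin

\noindent{\bf Proof of Theorem \ref{expansion}.}
\underline{Step I: the adaptive weights.} The function $\psi$ has slope at least $\tau_0=\min(\tau,1-\tau)$, and $|\psi_h-\psi|\le h$. By Brouwer's theorem the equation $P\psi_h(\eps-u)=0$ has a solution $u\in V$. The minimum of $\wh\cR_n$ is thus zero, and $u=(\eX_i^\top(\wh\eb_n-\eb^0))_i$ is such a solution. It satisfies
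\[
\tau_0\|u\|^2\le\ip u{\psi(\eps)}+\ip u{(\psi_h-\psi)(\eps-u)},\qquad
|(\psi_h-\psi)(\eps_i-u_i)|\le\frac{\tau_0}2|u_i|+h\one_{|\eps_i|\le Ch}.
\]
Since $\E\|P\psi(\eps)\|^2=\sigma^2p$, we get $\|\wh\eb_n-\eb^0\|^2=O_\PP(\kappa+h^3)$. With probability tending to $1$, the weights on $\cA$ are therefore bounded. Under the assumption of (ii) we also have, with probability tending to $1$,
\begin{equation}\label{Lambda}
n\eta_n\min_{j\notin\cA}\wh\omega_{n,j}\ge\Lambda\equiv n^{1+\nu/2}\sqrt\kappa .
\end{equation}

The penalized criterion is lower semicontinuous and coercive, so it has a minimizer. Put $\et=\wh\eb^*_n-\eb^0$, $\varrho=\|\et_\cA\|$ and $\varrho'=\|\et_{\cA^c}\|_1$. For (i) we work on the event $\{\wh\cA^*_n=\cA\}$, where $\varrho'=0$. For (ii) we use (\ref{Lambda}). In both cases, comparison with $\eb^0$ and Lemma \ref{stab} give
\begin{equation}\label{basic}
2\cL(z(\et))+\Lambda\varrho'\le2\wt\cL+O_\prec(\sqrt p)+Cn\eta_n\min(\varrho,1).
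\end{equation}
Since $\cL\ge0$, $\wt\cL\prec p$ and $\eta_n\le\sqrt\kappa$, it follows that
\begin{equation}\label{null}
\varrho'\prec n^{-\nu/2}(\sqrt\kappa+\varrho).
\end{equation}

\underline{Step II: global localization.} Let $x_\theta=(\eX_{i,\cA}^\top\et_\cA)_i\in V$, so that $\|x_\theta\|_\infty\le C\varrho$ and $\|x_\theta\|^2\ge cn\varrho^2$. We claim that
\begin{equation}\label{mono}
-\ip{\Pi x_\theta}d\ge cn\varrho^2-O_\prec\big(n\varrho(\varrho'+n^{-1/2})\big).
\end{equation}
Without $\Pi$, and with $\psi$ in place of $\psi_h$ in (\ref{d}), this follows from $\tau_0\le\psi'\le1$ and $|{\cal O}|=o_\PP(n)$. By Lemma \ref{geom}(iii), restoring $\psi_h$ costs $O_\prec(n\varrho h(h+\varrho+\varrho'))$. By Lemma \ref{geom}(i), restoring $\Pi$ costs $O_\prec(n^{1-\nu}\varrho\|d\|_\infty)$. Both costs are absorbed in (\ref{mono}), because $h\le n^{-1/4}$ and (\ref{d}) holds.

Suppose that $\varrho\ge n^{\nu/2}\sqrt\kappa$. In the definition of $\cL$ take the vector $-\vartheta\Pi x_\theta$, with
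\[
\vartheta=n^{-\nu/4}/(1+\varrho T+\varrho^2).
\]
It vanishes on ${\cal O}$, and
\[
\vartheta\|\bar z\,\Pi x_\theta\|_\infty\prec n^{-\nu/4},\qquad
\|\bar z\,\Pi x_\theta\|^2\prec n\varrho^2(1+\varrho^2),\qquad
|\ip{\Pi x_\theta}\xi|\le\|x_\theta\|\|P\xi\|\prec n\varrho\sqrt\kappa .
\]
For $|u|\le1/2$ we have $\log(1+u)\ge u-u^2$. With (\ref{null}) and (\ref{mono}) this yields $\cL(z(\et))\ge c\vartheta n\varrho^2$.

The quantity $\vartheta n\varrho^2$ increases with $\varrho$, so it is at least $cn^{3\nu/4}p$. It is also at least $cn^{1+\nu/4}\sqrt\kappa\min(\varrho,1)$, as one checks for $\varrho\le1$ and extends by monotonicity. This contradicts (\ref{basic}). Hence $\varrho\le n^{\nu/2}\sqrt\kappa$ with probability tending to $1$, and $\varrho'\prec\sqrt\kappa$.

\underline{Step III: finer localization.} Put $R=\sqrt n\varrho$ and $R_0=p^{1/4}+\sqrt n\varrho'$, so that $\|d\|\prec R+R_0$. Now let $\vartheta=n^{-\nu'}$ with $0<\nu'<\nu/2$ fixed. Use the vector $\Pi(\wt v-\vartheta x_\theta)$, which we write as $\wt v+g$. Then $\|g\|\prec R_0+\vartheta R$ and $\|g\|_\infty\prec n^{\nu/2}\sqrt\kappa$. The same inequality for the logarithm gives
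\[
\cL(z(\et))-\wt\cL\ge\ip{\wt f}g+\ip{\wt wg}d+\ip{\wt y}d-C\|g\xi+(\wt v+g)d\|^2 .
\]
We bound the four terms in turn. The first is $O_\prec(R_0(R+R_0))$. By (\ref{mono}) and $\wt w=1+O_\prec(n^{-\nu})$, the second is at least $c\vartheta R^2-O_\prec(R_0(R+R_0))$. For the third, (\ref{d}) and Lemma \ref{geom}(iii) give
\[
\|\sigma_nd+a_n\zeta x_\theta\|_1\prec\sqrt n+n\varrho'+n\varrho^2,
\]
while (\ref{score0}) gives $\ip{x\zeta}{\wt y}\prec\sqrt n\,p^{1/4}$ for each column $x$ indexed by $\cA$. Therefore
\[
\ip{\wt y}d\prec R_0(R+R_0)+n\sqrt\kappa\varrho'+\sqrt\kappa R^2 .
\]
The fourth term is $O_\prec(R_0^2+\vartheta^2R^2+n^\nu\kappa R^2)$, by (\ref{PXi}).

Insert these bounds in (\ref{basic}), use $n\eta_n\varrho\le R$, and absorb the terms in $R$ into $c\vartheta R^2$. This gives
\[
\vartheta R^2+\Lambda\varrho'\prec\vartheta^{-1}(\sqrt p+n\varrho'^2)+n\sqrt\kappa\varrho' .
\]
Since $\varrho'\prec\sqrt\kappa$ and $\nu'<\nu/2$, the terms in $\varrho'$ on the right are absorbed into $\Lambda\varrho'$. As $\nu'$ is arbitrarily small, we conclude that $\|\et\|_1\prec p^{1/4}n^{-1/2}$.

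\underline{Step IV: sparsity and expansion.} Lemma \ref{stab} now applies at the estimator. The partial derivatives of $\wh\cR_n$ there are
\[
-\frac2{\sigma_n}\sum_iX_{ij}\psi_h'(\eps_i-\eX_i^\top\et)y_i ,
\]
and all are bounded in absolute value by $C\|y\|_1\prec n\sqrt\kappa$. At a non-zero coordinate of the minimizer this absolute value must equal $n\eta_n\wh\omega_{n,j}$. By (\ref{Lambda}), this is impossible for $j\notin\cA$. The coordinates in $\cA$ are non-zero by consistency. This proves (ii).

On $\{\wh\cA^*_n=\cA\}$, the derivatives with $j\in\cA$ are $O(n\eta_n)=o(\sqrt n)$. Lemma \ref{geom}(iii) gives
\[
\|\sigma_n\bar z-\psi_h(\eps)\one_{\cal I}+a_n\zeta x_\theta\|_1\prec n\varrho^2\prec\sqrt p .
\]
Moreover $\ip{x(\zeta-1)}{x_\theta}=O_\PP(\sqrt n)\varrho$ and $\|\psi_h(\eps)-\psi(\eps)\|_1=O_\PP(nh^2)=o_\PP(\sqrt n)$. For each column $x$ indexed by $\cA$, (\ref{score}) therefore becomes
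\[
a_n\ip x{x_\theta}=\ip x{\psi(\eps)\one_{\cal I}+\sigma_nB_n}+o_\PP(\sqrt n)+O_\prec(n^{1-\nu}\varrho).
\]
By (\ref{tail}), the first term on the right is $O_\prec(\sqrt n)$. Hence $\varrho\prec n^{-1/2}$, the last term is $o_\PP(\sqrt n)$, and (\ref{main}) follows.\fin

\subsection{Proofs of results in Section \ref{s4}}\label{p4}

\noindent{\bf Proof of Theorems \ref{positive} and \ref{bias}.}
In every case there is $\nu_1>0$ such that $n^{1/2}\kappa^{(\alpha-1)/2}\le Cn^{-\nu_1}$. Choose $\nu\le\min(\nu_0,1/20)$ with $(\alpha+2)\nu<\nu_1$. By Markov's inequality,
\[
n\PP[|\eps|>T]\le Cn^{\alpha\nu-\nu_1}\sqrt p,\qquad
n^{1/2}\E[|\eps|\one_{|\eps|>T}]\le Cn^{(\alpha-1)\nu-\nu_1}\to0 .
\]
The first quantity in (\ref{tail}) is at most $Cn^{1/2}\kappa^2T^{5-\alpha}\le Cn^{-\nu_1}$ if $\alpha\le5$. It is at most $Cn^{1/2}\kappa^2$ if $\alpha>5$. Thus Theorem \ref{expansion} applies and the selection is consistent. Removing the trimming in (\ref{main}) costs $o_\PP(\sqrt n)$.

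Under the assumptions of Theorem \ref{positive}, $\max_i|B_{n,i}|=o_\PP(n^{-1/2})$. Under those of Theorem \ref{bias}, the moments in (\ref{Bi}) converge by dominated convergence. Hence $\max_i|B_{n,i}-B^0_{n,i}|=o_\PP(\kappa^2)=o_\PP(n^{-1/2})$.

It remains to apply the Lindeberg theorem to $\sum_i\delta_i\eX_{i,\cA}\psi(\eps_i)$, conditionally on $(\eX_i,\delta_i)_i$, and to use $n^{-1}\sum_i\delta_i\eX_{i,\cA}\eX_{i,\cA}^\top=\bm\Gamma_\cA+o_\PP(1)$.\fin

\noindent{\bf Proof of Theorem \ref{negative}.}
Put
\[
\pi_n=n^{-1-2\nu}\sqrt p,\qquad L_n=n^{2\nu}\kappa^{-1/2}\log n,
\]
so that $\pi_nL_n=n^{-1/2}\log n$ and $L_n>T$. Since $(1-\rho)(\alpha-1)<1$, we can fix $\nu\le1/20$ so small that $\pi_nL_n^\alpha\to0$. Recall that $T\to\infty$ and $n^{1/2}\kappa^2\to0$. We choose $n_1<n_2<\cdots$ so sparse that the following conditions hold:
\begin{itemize}
\item $\sum_k\pi_{n_k}(L_{n_k}+1)^\alpha\le\min(\tau,1-\tau)/10$;
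\item $\pi_{n_k}$ and $\pi_{n_k}L_{n_k}$ are at least halved at each step;
\item at $n=n_k$, $k\ge2$, we have $L_{n_{k-1}}+1\le T$ and $n^{1/2}\kappa^2(L_{n_{k-1}}+1)^5\le1$.
\end{itemize}
Let $\eps$ have the density
\[
u_-\one_{[-1,0]}+u_+\one_{[0,1]}+\sum_k\pi_{n_k}\one_{[L_{n_k},L_{n_k}+1]},
\]
where $u_\pm$ solve
\[
u_-+u_+=1-\sum_k\pi_{n_k},\qquad
(1-\tau)u_--\tau u_+=\tau\sum_k\pi_{n_k}(2L_{n_k}+1).
\]
By the first condition, $u_\pm>0$ and $\E|\eps|^\alpha<\infty$. The second equation says that $\E[\psi(\eps)]=0$, so (A1) holds. The other two conditions give (\ref{tail}) along $(n_k)$.

For $n=n_k$,
\[
\E[\psi(\eps)\one_{|\eps|\le T}]=-\tau\E[\eps\one_{\eps>T}]\le-\tau n^{-1/2}\log n .
\]
With probability tending to $1$, $\|\sum_i\delta_i\eX_{i,\cA}\|\ge cn$. The centered trimmed scores and the $B_{n,i}$ contribute $O_\PP(\sqrt n)$ to the right side of (\ref{main}). That side therefore has norm at least $c\sqrt n\log n$ with probability tending to $1$. The matrix on the left has norm at most $Cn$, which proves the theorem.\fin

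\noindent{\bf Proof of Corollary \ref{iff}.}
Sufficiency is Theorem \ref{positive}(ii). For necessity, sum (\ref{Bi}) over $i$ and use $P^2=P$ to get
\[
\sum_iB^0_{n,i}=J_1\sum_iP_{ii}^2-J_2\sum_{i,j}P_{ij}^3 .
\]
The Schur product theorem gives $\sum_{i,j}P_{ij}^3\ge0$. The inequality $2|P_{ij}|\le P_{ii}+P_{jj}$ gives $\sum_{i,j}P_{ij}^3\le\sum_iP_{ii}^2$. Since $J_1$ and $J_1-J_2$ have the same sign,
\[
\Big|\sum_iB^0_{n,i}\Big|\ge\min(|J_1|,|J_1-J_2|)\sum_iP_{ii}^2\ge cp^2/n .
\]
This sum is the intercept coordinate of $\sum_i\delta_i\eX_{i,\cA}B^0_{n,i}$. Thus $c\kappa^2\le\|\bm\Delta_n\|\le C\kappa^2$ with probability tending to $1$.

Suppose that (\ref{oracle}) holds and that $p\ge cn^{3/4}$ along a subsequence. The selection is then consistent, so the proof of Theorem \ref{bias} applies without (A7). Its Gaussian limit holds conditionally on $(\eX_i,\delta_i)_i$, of which $\bm\Delta_n$ is a function. Along a further subsequence, the vector in (\ref{oracle}) therefore converges to the stated Gaussian vector plus an independent, bounded and almost surely non-zero vector. This limit has a strictly larger second moment than the Gaussian one, a contradiction.

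It remains to construct a bounded error. The odd functions $\mathrm{sgn}(u),u,u^3,u^5$ are linearly independent on $[-\sqrt3,\sqrt3]$. Add to the uniform density on this interval a small bounded odd function which is orthogonal to the first three but not to the fourth. We obtain a variable $W$ with
\[
\E W^2=1,\qquad\E\,\mathrm{sgn}(W)=\E W=\E W^3=0,\qquad\E W^5\ne0 .
\]
Both errors $\eps=\psi^{-1}(\pm W)$ are bounded and satisfy (A1). For them $\xi=\pm W$ and $\zeta=1+(2\tau-1)\mathrm{sgn}(\xi)$. Hence $J_2=0$ and
\[
J_1=(2\tau-1)\big(\E|W|^3-\E W^4\,\E|W|\big)\mp\E W^5 .
\]
At least one choice of sign gives $J_1\ne0$.\fin

\begin{thebibliography}{99}
\bibitem[Burkholder(1973)]{Burk} Burkholder, D.L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.
\bibitem[Chang et al.(2015)]{CCC} Chang, J., Chen, S.X., Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. \emph{J. Econometrics} 185, 283--304.
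\bibitem[Chang et al.(2018)]{CTW} Chang, J., Tang, C.Y., Wu, T.T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. \emph{Ann. Statist.} 46, 3185--3216.
\bibitem[Chen(1993)]{Chen} Chen, S.X. (1993). On the accuracy of empirical likelihood confidence regions for linear regression model. \emph{Ann. Inst. Statist. Math.} 45, 621--637.
\bibitem[Chen et al.(2009)]{CPQ} Chen, S.X., Peng, L., Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. \emph{Biometrika} 96, 711--722.
\bibitem[Ciuperca(2023)]{Ciuperca} Ciuperca, G. (2023). Smoothed empirical likelihood estimation and automatic variable selection for an expectile high-dimensional model with possibly missing response variable. arXiv:2305.07599.
\bibitem[Daniels(1945)]{Daniels} Daniels, H.E. (1945). The statistical theory of the strength of bundles of threads. I. \emph{Proc. Roy. Soc. London A} 183, 405--435.
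\bibitem[DiCiccio et al.(1991)]{DHR} DiCiccio, T., Hall, P., Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19, 1053--1061.
\bibitem[Donald et al.(2003)]{DIN} Donald, S.G., Imbens, G.W., Newey, W.K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{J. Econometrics} 117, 55--93.
\bibitem[Hjort et al.(2009)]{HMV} Hjort, N.L., McKeague, I.W., Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.} 37, 1079--1111.
\bibitem[Ledoux and Talagrand(1991)]{LTal} Ledoux, M., Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Leng and Tang(2012)]{LT} Leng, C., Tang, C.Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. \emph{Biometrika} 99, 703--716.
\bibitem[Newey and Powell(1987)]{NP} Newey, W.K., Powell, J.L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.
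\bibitem[Newey and Smith(2004)]{NS} Newey, W.K., Smith, R.J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.
\bibitem[Owen(1990)]{Owen} Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.
\bibitem[Pierce and Giles(2000)]{PG} Pierce, N.A., Giles, M.B. (2000). Adjoint recovery of superconvergent functionals from PDE approximations. \emph{SIAM Rev.} 42, 247--264.
\bibitem[Rudelson and Vershynin(2008)]{RV} Rudelson, M., Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 1025--1045.
\bibitem[Shen and Xu(2026)]{SX} Shen, X., Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.
\bibitem[Stein(1970)]{Stein} Stein, E.M. (1970). \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press.
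\bibitem[Tang and Leng(2010)]{TL} Tang, C.Y., Leng, C. (2010). Penalized high-dimensional empirical likelihood. \emph{Biometrika} 97, 905--920.
\bibitem[Tropp(2012)]{Tropp} Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\bibitem[Zou(2006)]{Zou} Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101, 1418--1429.
\end{thebibliography}
\end{document}
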